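# A Lévy–Khintchine theorem for local statistics of Gaussian sequences of long-range dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the limits of additive local statistics of a stationary Gaussian sequence with covariance $n^{-\alpha}L(n)$, $0<\alpha<1$. The covariance is assumed to have regular increments, and the spectral density to be positive with the usual pole at zero, as for fractional Gaussian noise. The summand is any measurable function of $o(N)$ consecutive observations. It may change with the sample size $N$ and need not have any moments. We prove that every stochastically continuous finite-dimensional limit of the partial sums is a linear combination of the Hermite processes of orders below $1/\alpha$ plus an independent Lévy process. Every such process occurs. For infinitesimal functions of disjoint blocks, including instantaneous filters, we give necessary and sufficient conditions for convergence jointly with the Gaussian partial sums. The bandwidth dichotomy of kernel density estimation is an instance of this decomposition.

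*Keywords:* Long-range dependence; Triangular array; Infinitely divisible law; Non-central limit theorem; Kernel density estimator; Non-instantaneous filter

*AMS classification:* Primary 60F05, 60G18; secondary 60G15, 60G51, 62G07

## 1. Introduction

The limit theory for functions of a long-memory Gaussian sequence has been built one class of functions at a time. Let $\{X_n\}$ be stationary, centered and Gaussian, with unit variance and

$$r(n)=EX_0X_n=n^{-\alpha}L(n)\quad\text{for large }n,\qquad 0<\alpha<1,\tag{1.1}$$

where $L$ is positive and slowly varying. Partial sums of a fixed square-integrable function of $X_n$ converge to a Hermite process (Rosenblatt, 1961; Dobrushin and Major, 1979; Taqqu, 1979) or to Brownian motion (Breuer and Major, 1983). Arcones (1994) treats functions of finitely many coordinates. A function with regularly varying tails can give a stable motion, a Hermite process, or a sum of the two (Sly and Heyde, 2008). Indicators of a rising level give a Poisson process (Leadbetter et al., 1983).

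In the kernel density estimator

$$\hat f_N(y)=\frac1{Nh(N)}\sum_{n=1}^NK\Big(\frac{y-Y_n}{h(N)}\Big),\qquad Y_n=G(X_n),\tag{1.2}$$

the function itself changes with $N$. Ho (1996) showed that narrow bandwidths give the normal limit known from independent data, while wide bandwidths give a Hermite limit whose order depends on $y$. Related results are due to Cheng and Robinson (1991), Csörgő and Mielniczuk (1995) and, for linear processes, Wu and Mielniczuk (2002). Ho's Remark 3 traces the dichotomy to two competing rates, and postpones the case in which neither dominates.

For independent summands, the theory of infinitely divisible laws closes any such list of examples. It identifies all the limits and says when each occurs (Gnedenko and Kolmogorov, 1954). We prove the corresponding theorem under (1.1). Consider

$$S_N(u)=\sum_{n\le Nu}\psi_N(X_n,\dots,X_{n+\ell_N-1}),\qquad 0\le u\le1,\tag{1.3}$$

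where $\ell_N=o(N)$ and $\psi_N$ is any real Borel function. Centering and norming constants are absorbed in $\psi_N$. Assume the regularity conditions (C1) and (C2) below. Theorem 1 says that the stochastically continuous finite-dimensional limits of (1.3) are exactly the processes

$$\Lambda(u)+\sum_{1\le j<1/\alpha}c_jZ_j(u).\tag{1.4}$$

Here the $Z_j$ are the Hermite processes generated by $\{X_n\}$, and $\Lambda$ is a Lévy process independent of them. Thus long memory adds only finitely many real parameters to the Lévy–Khintchine triplet, however rough the statistic and however fast its window grows within $o(N)$. The two rates in Ho's paper are the sizes of the two parts of (1.4). Theorem 2 gives the convergence criterion for disjoint blocks. Theorem 3 applies it to density estimation with filters of finite length.

The closest earlier results assume moments or tail regularity and identify particular limits. Sly and Heyde (2008) used hypercontractivity to separate a stable part from a Hermite part, and we use it for the same purpose. Bardet and Surgailis (2013) give sufficient conditions for normal limits of Gaussian subordinated arrays. Bai and Taqqu (2019) study functions perturbed by a vanishing shift. The independence of Brownian and Hermite limits for fixed functions was studied by Bai and Taqqu (2013) and Nourdin and Rosiński (2014). In continuous time, Dobrushin and Kel'bert (1983) studied square-integrable local additive functionals of Gaussian fields. Filters that are not local are known to give other limits (Major, 1981).

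The proof rests on a geometric fact. Whatever the block length, a fixed fraction of the Gaussian sequence can be split off as a sequence of independent blocks. Conditioning on the remainder makes the summands independent and smooths them at the same time. The statements are in Section 2 and the proofs in Section 3.

## 2. Main theorems

Put $R(x)=x^{-\alpha}L(x)$, with $L$ bounded away from $0$ and $\infty$ on compact subsets of $(0,\infty)$. We assume (1.1) and the following two conditions throughout.

(C1) $|r(n+1)-r(n)|\le CR(n)/n$ for $n\ge1$.

(C2) $r(n)=\int_{-\pi}^\pi e^{in\lambda}w(\lambda)\,d\lambda$, where $C^{-1}\le|\lambda|w(\lambda)/R(1/|\lambda|)\le C$ for $0<|\lambda|\le\pi$.

They hold for fractional Gaussian noise with Hurst index $1-\alpha/2$, and for stationary invertible Gaussian FARIMA$(p,d,q)$ sequences with $d=(1-\alpha)/2$.

Convergence of processes always means convergence of finite-dimensional distributions on $[0,1]$. Let $H_j$ be the monic Hermite polynomials and $\mathcal J=\{j\ge1:j\alpha<1\}$. The processes

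$$Z_{N,j}(u)=\frac1{NR(N)^{j/2}}\sum_{n\le Nu}H_j(X_n),\qquad j\in\mathcal J,$$

converge jointly to the Hermite processes $Z_j$ (Dobrushin and Major, 1979; Bai and Taqqu, 2013). These are continuous and mutually uncorrelated, and

$$\operatorname{Var}Z_j(u)=\omega_ju^{2-j\alpha},\qquad \omega_j=\frac{2\,j!}{(1-j\alpha)(2-j\alpha)}.$$

Fix a block length $b\ge1$. Let $I_t=\{(t-1)b+1,\dots,tb\}$, and let $\mathcal H_t$ be the span of $\{X_n:n\in I_t\}$ with the $L^2$ inner product. Among the variables $\sum_{n\in I_t}\beta_nX_n$ with $\sum\beta_n=1$, write the one of least variance as $se_t$, with $s>0$ and $\|e_t\|=1$. Then

$$\langle X_n,e_t\rangle=s\qquad(n\in I_t).\tag{2.1}$$

Set

$$\kappa(t)=s^{-2}R\big(b(|t|\vee1)\big),\qquad\gamma(t)=(1+|t|)^{-1-\alpha/2}.$$

**Proposition 1.** *There are constants $\sigma\in(0,1)$ and $C$, not depending on $b$, with the following properties.*

(A) *For every finite family $v_t\in\mathcal H_t$, we have $\|\sum_tv_t\|^2\ge\sigma^2\sum_t\|v_t\|^2$.*

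(B) *We have $C^{-1}R(b)\le s^2\le CR(b)$. For $v\in\mathcal H_t$ and $v'\in\mathcal H_{t'}$,*

$$\big|\langle v,v'\rangle-\kappa(t-t')\langle v,e_t\rangle\langle v',e_{t'}\rangle\big|\le C\gamma(t-t')\|v\|\,\|v'\|.$$

Part (A) is a discrete version of the fact that indicators of intervals are multipliers of Sobolev spaces of order below $1/2$ (Strichartz, 1967). Part (B) complements the bounds on correlations between blocks in Bai and Taqqu (2017) and Betken and Wendler (2018). It shows that a single direction in each block carries all the non-summable correlation.

The next inequality replaces moment assumptions. It says that a sum over blocks can be concentrated only if the corresponding independent sum is.

**Proposition 2.** *Let $\xi_t=\psi(X_n:n\in I_t)$ for a real Borel function $\psi$. There is a constant $C$, not depending on $\psi$, $b$, $M$ or $\theta$, such that*

$$\min\big\{1,\ M(1-|Ee^{i\theta\xi_1}|^2)\big\}\le C\big(1-|Ee^{i\theta(\xi_1+\dots+\xi_M)}|\big).$$

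Our main result is the following.

**Theorem 1.** *Let $S_N$ be given by (1.3), with $\ell_N=o(N)$. Suppose that $S_N$ converges to a process $Z$, and that $Z(u)\to0$ in probability as $u\downarrow0$. Then $Z$ has the law of (1.4), for some real constants $c_j$ and some Lévy process $\Lambda$ independent of $(Z_j)_{j\in\mathcal J}$.*

*Conversely, every process (1.4) is the limit of an array (1.3) with $\ell_N=1$.*

**Remark 1.** The hypotheses on the window and on the limit cannot be dropped. With $\ell_N=[\varepsilon N]$ one obtains the limit $\int_0^u\sin(Z_1(x+\varepsilon)-Z_1(x))\,dx$. It is random and Lipschitz, so it is not of the form (1.4). The summand $X_{n+1}-X_n$ gives a limit that is not stochastically continuous.

Some restriction on the decay of $r$ is also needed. If $r(n)\log n$ has a positive finite limit, exceedance counts converge to a mixed Poisson process (Leadbetter et al., 1983, Section 6.5).

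For a fixed filter, Theorem 1 shows that the known limits are the only ones.

**Corollary 1.** *Let $Y_n=G(X_n,\dots,X_{n+\ell-1})$, with $\ell$ fixed and $G$ Borel. Suppose that, for some constants $A_N>0$ and $\mu_N$, the process $A_N^{-1}\sum_{n\le Nu}(Y_n-\mu_N)$ converges to a stochastically continuous process that is not deterministic. Up to a linear drift, the limit is one of the following:*

1. *a stable Lévy motion, possibly Brownian;*
2. *a multiple of a single $Z_j$;*
3. *a multiple of a single $Z_j$ plus an independent stable Lévy motion of index $1/(1-j\alpha/2)$.*

We turn to the convergence criterion. Let $b=b_N=o(N)$ and $M=[N/b]$, and put

$$\xi_t=\psi_N(X_n:n\in I_t),\qquad\tilde S_N(u)=\sum_{t\le Mu}\xi_t.$$

Let $T(x)=\max(-1,\min(x,1))$, and define the smooth function

$$F_N(x)=E\,T\big(\psi_N(X_1+x,\dots,X_b+x)\big).$$

Consider three conditions.

(D1) There is a Lévy measure $\nu$ such that $M\,Eg(\xi_1)\to\int g\,d\nu$ for every bounded continuous $g$ that vanishes near $0$.

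(D2) $MR(N)^{j/2}F_N^{(j)}(0)/j!\to c_j\in\mathbb R$ for each $j\in\{0\}\cup\mathcal J$.

(D3) $\operatorname{Var}\sum_{t\le M}T(\xi_t)\to v<\infty$.

**Theorem 2.** *Suppose that $\xi_1\to0$ in probability.*

(A) *The pair $(\tilde S_N,Z_{N,1})$ converges if and only if (D1)–(D3) hold. In that case $\tilde S_N$ converges, jointly with all the $Z_{N,j}$, to (1.4). The process $\Lambda$ is independent of the $Z_j$ and has characteristic exponent*

$$\Psi(\theta)=i\theta c_0-\tfrac12v_0\theta^2+\int\big(e^{i\theta x}-1-i\theta T(x)\big)\nu(dx),$$

*where*

$$v_0=v-\int T^2d\nu-\sum_{j\in\mathcal J}\omega_jc_j^2\ \ge0.$$

(B) *If the variables $\tilde S_N(1)$ are tight, then every subsequence has a further subsequence along which (D1)–(D3) hold.*

**Remark 2.** Conditions (D1), (D3) and the case $j=0$ of (D2) are the classical conditions on tails, truncated variances and truncated means. Long memory adds only (D2) for $j\in\mathcal J$. Derivatives under a common shift also define the power rank of Ho and Hsing (1997). For $b=1$ they are the Hermite coefficients of $T\circ\psi_N$.

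**Remark 3.** Proposition 1 remains true if each $\mathcal H_t$ is enlarged by its own independent standard normal variables, and the proofs then apply unchanged. So in Theorems 1 and 2, $\psi_N$ may also depend on an independent i.i.d. sequence read through the same window. This covers the summands of random-design regression and of stochastic volatility models.

Finally we return to (1.2). Let $Y_n=G(X_n,\dots,X_{n+\ell-1})$ with $\ell$ fixed and $G$ Borel, and let $K$ be bounded and Borel. Put

$$k_n=K\Big(\frac{y-Y_n}{h(N)}\Big),\qquad q_N=Ek_1^2,\qquad d_N(x)=EK\Big(\frac{y-G(X_1+x,\dots,X_\ell+x)}{h(N)}\Big).$$

**Theorem 3.** *Suppose that $1/\alpha$ is not an integer, that $P(k_1\ne0)\to0$ and $Nq_N\to\infty$, and that $Ek_1k_{1+n}=o(q_N)$ for $0<n<\ell$. Let $A_N>0$ be such that the finite limits*

$$c_*=\lim\frac{\sqrt{Nq_N}}{A_N},\qquad c_j=\lim\frac{NR(N)^{j/2}d_N^{(j)}(0)}{j!\,A_N}\quad(j\in\mathcal J)$$

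*exist. Then*

$$\frac{Nh(N)}{A_N}\big(\hat f_N(y)-E\hat f_N(y)\big)\xrightarrow{d}c_*\mathcal N+\sum_{j\in\mathcal J}c_jZ_j(1),$$

*where $\mathcal N$ is standard normal and independent of the $Z_j$.*

**Example 1.** Let $\ell=1$. Under Ho's conditions on $G$ and $K$, we have $q_N\sim h(N)f(y)\int K^2$ and $d_N^{(j)}(0)/h(N)\to g_j(y)$, in his notation. Let $k$ be his Hermite rank at $y$, and suppose that $k\alpha<1$ and $g_k(y)\ne0$. The two parts of the limit then balance when $Nh(N)R(N)^k\asymp1$, and both are present there. His central limit theorems require less of $r$ than (C1) and (C2), so they are not contained in ours.

The density may also be infinite at $y$. Take $G(x)=(x-1)^2$, $y=0$ and the uniform kernel. Then $q_N$ and $d_N'(0)$ both have order $h(N)^{1/2}$, so the transition occurs when $Nh(N)^{1/2}R(N)\asymp1$.

## 3. Proofs

The constants $C,c>0$ never depend on $N$ or $b$. We use Karamata's theorem and Potter's bounds (Bingham et al., 1987, Section 1.5). The latter state that, for each $\varepsilon>0$,

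$$c(y/x)^{-\alpha-\varepsilon}\le R(y)/R(x)\le C(y/x)^{-\alpha+\varepsilon},\qquad y\ge x\ge1/\pi.\tag{3.1}$$

We also use three standard Gaussian facts. For (G1) and (G2) see Janson (1997, Chapters 4, 5 and 10). Fact (G3) combines the theorems of Nualart–Peccati and Peccati–Tudor; see Nourdin and Peccati (2012, Theorems 5.2.7 and 6.2.3).

(G1) Let $\Gamma$ be the orthogonal projection from one Gaussian space to another, and let $\rho=\|\Gamma\|$. Multiple integrals of order $q$ over the two spaces, with kernels $f$ and $f'$, have covariance $q!\langle\Gamma^{\otimes q}f,f'\rangle$. Functions $g,g'$ of the two spaces satisfy $|\operatorname{Corr}(g,g')|\le\rho$ and $E|gg'|\le\|g\|_{1+\rho}\|g'\|_{1+\rho}$.

(G2) Let $P$ multiply the $q$th Wiener chaos by $\tau^q$, where $0<\tau<1$. Then $\|Pg\|_{p'}\le\|g\|_p$ whenever $p,p'>1$ and $\tau^2(p'-1)\le p-1$. On Gaussian polynomials of bounded degree, the $L^2$ and $L^4$ norms are equivalent, uniformly in the dimension.

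(G3) Consider vectors of multiple integrals of fixed orders whose covariance matrices converge. Suppose that, for each component of order $q$ with kernel $f$, the contractions $f\otimes_if$, $1\le i<q$, tend to zero in norm. Then the vectors converge to a Gaussian vector.

**Proof of Proposition 1.** For a sequence $g(n)=\int e^{in\lambda}\phi(\lambda)w(\lambda)\,d\lambda$ with $\phi\in L^2(w)$, put $\|g\|_*=\|\phi\|_{L^2(w)}$. Since $1/w$ is bounded, every finitely supported $g$ has this form, with $\|g\|_*^2=(2\pi)^{-2}\int|\hat g|^2/w$. For a finite sum $v=\sum v(n)X_n$, the Cauchy–Schwarz inequality gives

$$\Big|\sum_nv(n)g(n)\Big|\le\|v\|\,\|g\|_*.\tag{3.2}$$

(A) Let $D(n)=1/(n^2R(|n|))$ for $n\ne0$. Splitting the sum at $n=1/|\lambda|$ and using (C2), we get

$$\sum_{n\ge1}D(n)(1-\cos n\lambda)\asymp\frac{|\lambda|}{R(1/|\lambda|)}\asymp\frac1{w(\lambda)}.$$

Parseval's identity, applied to the sequences $g(\cdot+n)-g(\cdot)$, therefore gives

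$$\|g\|_*^2\asymp\sum_{x\ne y}D(x-y)\,|g(x)-g(y)|^2.\tag{3.3}$$

We also need the Hardy inequality

$$\sum_{x\ge1}\frac{\langle v,X_x\rangle^2}{xR(x)}\le C\|v\|^2.\tag{3.4}$$

It holds if the Gram matrix $r(x-y)\{xR(x)\,yR(y)\}^{-1/2}$ is bounded on $\ell^2(\mathbb N)$. This follows from Schur's test with the weights $y^{-1/2}$, because

$$\sum_{y\ge1}\frac{|r(x-y)|}{yR(y)^{1/2}}\le CR(x)^{1/2}.$$

Indeed, each of the ranges $y\le x/2$, $x/2<y\le2x$ and $y>2x$ contributes at most $CR(x)^{1/2}$.

Now let $g_t(n)=\langle v_t,X_n\rangle$ for $n\in\mathbb Z$, so that $\|g_t\|_*=\|v_t\|$. Put $g=\sum_t1_{I_t}g_t$ and apply (3.3) to $g$. Pairs $x,y$ lying in the same block $I_t$ contribute at most $C\|g_t\|_*^2$. The other pairs contribute at most

$$C\sum_t\sum_{x\in I_t}g_t(x)^2\sum_{y\notin I_t}D(x-y).$$

We have $\sum_{n\ge d}D(n)\le C/(dR(d))$. Applying (3.4) from each end of $I_t$ therefore bounds the last display by $C\sum_t\|v_t\|^2$. By (3.2),

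$$\sum_t\|v_t\|^2\le\Big\|\sum_tv_t\Big\|\,\|g\|_*\le C\Big\|\sum_tv_t\Big\|\Big(\sum_t\|v_t\|^2\Big)^{1/2},$$

which proves (A).

(B) By (C2) and (3.1),

$$1/w(\lambda)\le C(1+b|\lambda|)/(bR(b)).\tag{3.5}$$

Let $\chi_t:\mathbb Z\to[0,1]$ equal $1$ on $I_t$, vanish outside $I_{t-1}\cup I_t\cup I_{t+1}$, and have increments of size at most $1/b$. By (3.5) and Parseval's identity, $\|\chi_t\|_*^2\le C/R(b)$. Applying (3.2) to $se_t$ and $\chi_t$ gives $s^2\ge cR(b)$. Comparison with the block mean gives $s^2\le CR(b)$.

The remaining inequality is trivial when $d=|t-t'|$ is bounded. For large $d$ put

$$k(n,n')=\{r(n-n')-r(bd)\}\chi_t(n)\chi_{t'}(n').$$

By (2.1), the quantity to be estimated is $|\sum v(n)v'(n')k(n,n')|$. By (C1),

$$\sup|k|+b\sup|\nabla k|\le CR(bd)/d,$$

where $\nabla$ denotes first differences in the two variables. Apply the Cauchy–Schwarz inequality in two Fourier variables. Then use (3.5) and $(1+b|\lambda|)(1+b|\mu|)\le C(1+b^2\lambda^2+b^2\mu^2)$. The quantity is at most

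$$\frac{C\|v\|\|v'\|}{bR(b)}\Big(\sum_{n,n'}\big(k^2+b^2|\nabla k|^2\big)\Big)^{1/2}\le C\|v\|\|v'\|\frac{R(bd)}{dR(b)}.$$

By (3.1) this is at most $C\gamma(d)\|v\|\|v'\|$. □

We next draw some consequences of Proposition 1. A function $g$ of one block is identified with its copies $g_t$ on the blocks $I_t$, and $e$ stands for $e_t$.

Put $\tau=(1-\sigma^2)^{1/2}$. By part (A), we may realize the sequence as

$$X=\tau X'+\sigma X'',\tag{3.6}$$

where $X'$ and $X''$ are independent centered Gaussian sequences with the following properties. Each block of either sequence has the law of a block of $X$. The blocks of $X''$ are independent. Covariances between different blocks of $X'$ are $\tau^{-2}$ times those of $X$. In particular, part (B) holds for $X'$ with $\tau^{-2}\kappa$ in place of $\kappa$.

A prime will mean that a block function is evaluated at $X'$. Given $X'$, the variables $g_t$ are independent. By Mehler's formula their conditional means are $(Pg)'_t$, with $P$ as in (G2). Hence

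$$\operatorname{Var}\sum_{t\le M}g_t=\operatorname{Var}\sum_{t\le M}(Pg)'_t+M\big(\|g\|_2^2-\|Pg\|_2^2\big)\ge\sigma^2M\operatorname{Var}g.\tag{3.7}$$

Let $V_j=\sum_{|t|\le M}\kappa(t)^j$. By (3.1), $\kappa(t)$ lies between $c(1+|t|)^{-\alpha-\varepsilon}$ and $C(1+|t|)^{-\alpha+\varepsilon}$. In particular $\gamma\le C\kappa$. When $M=[N/b]\to\infty$, we have $\kappa(M)\sim R(N)/s^2$ and

$$V_j\le CM\kappa(M)^j,\quad M\kappa(M)^j\to\infty\quad(j\in\mathcal J);\qquad M\kappa(M)^j=o(V_j)\quad(j\alpha=1).\tag{3.8}$$

The last relation holds because $M^{-1}\sum_{M/A<t\le M}(\kappa(t)/\kappa(M))^j\to\log A$ for every $A>1$.

Put $m=[1/\alpha]$ and, for a block function $g\in L^2$,

$$a_j(g)=E\,gH_j(e),\qquad g^\flat=g-Eg-\sum_{j=1}^m\frac{a_j(g)}{j!}H_j(e).$$

**Lemma 1.** *The following hold for $X$, and for $X'$ with $\tau^{-2}\kappa$ in place of $\kappa$.*

(i) *If $g,\tilde g$ belong to the $q$th chaos of a block, then*

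$$\operatorname{Cov}(g_t,\tilde g_{t'})=\frac{a_q(g)a_q(\tilde g)}{q!}\kappa(t-t')^q+O\big(\gamma(t-t')\|g\|_2\|\tilde g\|_2\big),$$

*with a constant that may depend on $q$.*

(ii) *There is $\delta>0$ such that $|\operatorname{Cov}(g^\flat_t,g^\flat_{t'})|\le C(1+|t-t'|)^{-1-\delta}\operatorname{Var}g$ for all $g\in L^2$.*

**Proof.** Identify the blocks by the shift, and let $\Pi$ be the projection onto $e$. By Proposition 1(B), the projection between two blocks is $\Gamma=\kappa\Pi+O(\gamma)$. So $\Gamma^{\otimes q}=\kappa^q\Pi^{\otimes q}+O(\gamma)$, and (i) follows from (G1).

For (ii), apply (i) to the chaoses of order at most $m$. The others together contribute at most $\|\Gamma\|^{m+1}\operatorname{Var}g$, and $(m+1)\alpha>1$. □

**Lemma 2.** *Let $j\in\mathcal J$ and $u\in[0,1]$. If $M=[N/b]\to\infty$, then*

$$\frac{s^j}{MR(N)^{j/2}}\sum_{t\le Mu}H_j(e_t)-Z_{N,j}(u)\to0\quad\text{in }L^2.$$

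*Moreover, for each $\varepsilon>0$ there is a fixed polynomial in finitely many values of $Z_{N,1}$ that lies within $\varepsilon$ of $Z_{N,j}(u)$ in $L^2$ for all large $N$.*

**Proof.** Let $\bar X_t$ be the mean over $I_t$. Wick powers of jointly Gaussian centered variables satisfy $E\,{:}W^j{:}\,{:}\tilde W^j{:}=j!(EW\tilde W)^j$.

We have $\langle\bar X_t/s,e_t\rangle=1$ and $\|\bar X_t/s\|\le C$. By Proposition 1(B), all covariances among the variables $e_t$ and $\bar X_t/s$ are therefore $\kappa+O(\gamma)$. So $\sum_t\{H_j(e_t)-{:}(\bar X_t/s)^j{:}\}$ has variance $O(M)$. This is negligible by (3.8).

Now consider the two step processes $X_{\lceil Nx\rceil}/R(N)^{1/2}$ and $\bar X_{\lceil Mx\rceil}/R(N)^{1/2}$. At points $x\ne y$, their covariances and cross-covariances all tend to $|x-y|^{-\alpha}$. By (3.1) they are bounded by $C|x-y|^{-\alpha'}$, for some $\alpha'$ with $j\alpha'<1$. By dominated convergence, the integrals of their $j$th Wick powers over $[0,u]$ differ by $o(1)$ in $L^2$. This proves the first assertion.

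The last comparison holds however slowly $M$ grows. Its error is therefore below $\varepsilon/2$ for some fixed $M$, with $b=[N/M]$ and all large $N$. For fixed $M$, the normalized block means equal $M$ times increments of $Z_{N,1}$, up to $o(1)$, and their variances converge. This proves the second assertion. □

**Proof of Proposition 2.** Let $\Delta_t=1-|E(e^{i\theta\xi_t}\mid X')|^2\in[0,1]$ and $\delta=E\Delta_1$. Since $P$ contracts centered functions by the factor $\tau$,

$$\delta\ge\sigma^2\big(1-|Ee^{i\theta\xi_1}|^2\big).$$

We may assume $\delta>0$. Put $n=\min(M,\lceil1/\delta\rceil)$ and $W=\Delta_1+\dots+\Delta_n$. Then $\min(1,M\delta)\le EW=n\delta\le2$. Conditional independence gives

$$|Ee^{i\theta(\xi_1+\dots+\xi_M)}|\le Ee^{-W/2}\le1-cE\min(W,1).$$

By (G1), $E\Delta_1\Delta_{1+t}\le\delta^{2/(1+\rho_t)}$, where $\rho_t\le\min(1,Ct^{-\alpha/2})$. This bound is at most $\delta$ for all $t$. It is at most $\delta^{3/2}$ once $t$ exceeds a fixed constant, and at most $C\delta^2$ once $t\ge(\log(1/\delta))^{2/\alpha}$. Summing over $t$, we get

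$$EW^2\le C(n\delta+n^2\delta^2)\le Cn\delta.$$

The Cauchy–Schwarz inequality gives $(EW)^2\le E\min(W,1)\,(EW+EW^2)$. Hence $E\min(W,1)\ge cn\delta$, and the proposition follows. □

**Proof of Theorem 2.** Write $\eta_t=T(\xi_t)$, let $\eta$ be the corresponding block function, and put $a_j=a_j(\eta)$. By (2.1), adding $x$ to every coordinate of a block multiplies its Gaussian density by $\exp(xe/s-x^2/(2s^2))$. Therefore

$$a_j=s^jF_N^{(j)}(0).\tag{3.9}$$

*Part (B).* Let $\xi^*$ be the difference of two independent copies of $\xi_1$, and let $\varepsilon>0$ be small. By tightness and Proposition 2, there is $\theta_0>0$ such that $M\,E(1-\cos\theta\xi^*)\le\varepsilon$ for $|\theta|\le\theta_0$ and all $N$. Averaging over $\theta$ gives

$$M\,E\min\{1,(\theta_0\xi^*)^2\}\le C\varepsilon.$$

It follows that $M\operatorname{Var}\eta$ is bounded.

Since $\xi_1\to0$ in probability, $P(|\xi_1|>2x)\le2P(|\xi^*|>x)$ for each $x>0$ and large $N$. The measures $MP(\xi_1\in\cdot)$ are therefore bounded and tight outside each neighborhood of $0$. Along a subsequence they converge, in the sense of (D1), to a measure $\nu$. As $E\eta\to0$, we have $\int T^2d\nu\le\limsup M\operatorname{Var}\eta$. So $\nu$ is a Lévy measure.

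Now write

$$\tilde S_N(1)=\sum_t(\xi_t-\eta_t)+\sum_t\eta_t^\flat+\Big\{ME\eta+\sum_{j=1}^m\frac{a_j}{j!}\sum_tH_j(e_t)\Big\}.$$

The first sum is tight, because the number of its nonzero terms has bounded mean and $\max_t|\xi_t|$ is tight. The second is bounded in $L^2$ by Lemma 1(ii). Hence the expression in braces is tight.

That expression is a Gaussian polynomial of degree at most $m$. By (G2) and the Paley–Zygmund inequality it is bounded in $L^2$. By orthogonality, so is each of its $m+1$ terms. In view of (3.9) and Lemma 2, the sequences in (D2) are bounded. The sequence in (D3) is bounded as well. Passing to a further subsequence proves (B).

*Part (A), sufficiency.* Assume (D1)–(D3). Constants may now depend on the bounds implied by these conditions. We proceed in four steps.

*Step 1: the Hermite part.* By (3.7), (D2) and (D3), we have $\|\eta\|_2^2\le C/M$. By (D2), (3.8) and (3.9), we have $Ma_j^2\to0$ for $j\in\mathcal J$. Put

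$$\eta^\circ=\eta-E\eta-\sum_{j\in\mathcal J}\frac{a_j}{j!}H_j(e).$$

Then $M\|\eta-\eta^\circ\|_2^2\to0$. By Lemma 1(i), the covariance of $\sum_t\eta_t^\circ$ with $a_j\sum_tH_j(e_t)$ is $O(M|a_j|\|\eta\|_2)=o(1)$ for $j\in\mathcal J$. With Lemma 2 this yields

$$\operatorname{Var}\sum_t\eta_t-\operatorname{Var}\sum_t\eta_t^\circ\to\sum_{j\in\mathcal J}\omega_jc_j^2.\tag{3.10}$$

It suffices to argue along subsequences, so we may assume that $M\|\eta\|_2^2\to\beta_1$ and $M\|P\eta\|_2^2\to\beta_2$. By (3.7) and (3.10),

$$\operatorname{Var}\sum_t(P\eta^\circ)'_t\to v_1:=v-\sum_{j\in\mathcal J}\omega_jc_j^2-\beta_1+\beta_2.\tag{3.11}$$

Fix a left-continuous real step function $\theta(\cdot)$ on $[0,1]$, and put $\theta_t=\theta(t/M)$. Given $X'$, the variables $H_j(e_t)-\tau^jH_j(e_t')$ are independent and centered. Their weighted sum thus has variance $O(M)$. Since $Ma_j^2\to0$, Lemma 2 gives

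$$c_j\int\theta\,dZ_{N,j}=\frac{\tau^ja_j}{j!}\sum_t\theta_tH_j(e'_t)+o_P(1),\qquad j\in\mathcal J.\tag{3.12}$$

Similarly, the contribution of $X''$ to $Z_{N,1}(u)$ has variance $O(1/(M\kappa(M)))=o(1)$. Thus $Z_{N,1}$ is a function of $X'$, up to $o_P(1)$.

*Step 2: the conditional characteristic function.* Write $e^{i\theta x}-1=i\theta T(x)+\phi_\theta(x)$. For the finitely many values of $\theta$ in use, $|\phi_\theta|\le CT^2$. Let $\zeta_\theta$ be the block function $\phi_\theta(\psi_N)$. Then

$$E\Big(e^{i\sum\theta_t\xi_t}\,\Big|\,X'\Big)=\prod_t(1+y_t),\qquad y_t=i\theta_t(P\eta)'_t+(P\zeta_{\theta_t})'_t.$$

Take $p=\min(3,1+\tau^{-2})>2$. By (G2), $\|y_t\|_p\le CM^{-1/2}$, so $\sum_t|y_t|^p\to0$ in probability. Consequently

$$\prod_t(1+y_t)=\exp\Big(\sum_ty_t-\tfrac12\sum_ty_t^2+o_P(1)\Big).$$

For every $p_1\ge1$ we have $\|\zeta_\theta\|_{p_1}\le CM^{-1/p_1}$. By (G2) and Hölder's inequality respectively,

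$$\|P\zeta_\theta\|_2\le CM^{-1/(1+\tau^2)}=o(M^{-1/2}),\qquad|a_j(P\zeta_\theta)|\le CM^{-1+\alpha/8}\quad(1\le j\le m).$$

Also $\operatorname{Var}\sum_tH_j(e'_t)\le CM^{2-\alpha/2}$ over any subset of $\{1,\dots,M\}$. Apply Lemma 1(ii) to the real and imaginary parts of $P\zeta_\theta$, on each interval where $\theta(\cdot)$ is constant. It shows that $\sum_t(P\zeta_{\theta_t})'_t$ differs from its mean by $o(1)$ in $L^2$.

To find that mean, note that $\phi_\theta+\theta^2T^2/2$ is bounded, continuous and $O(|T|^3)$. Hence (D1) gives

$$M\,E\zeta_\theta\to\int\Big(\phi_\theta+\frac{\theta^2T^2}2\Big)d\nu-\frac{\theta^2\beta_1}2.$$

Next, the bound on $\|P\zeta_\theta\|_2$ gives $\sum_ty_t^2=-\sum_t\theta_t^2\{(P\eta)'_t\}^2+o_P(1)$. The functions $M(P\eta)^2$ are bounded in $L^{p/2}$, and hence are uniformly integrable. After truncation at a fixed level, their covariances at lag $t$ are $O(\kappa(t))$ by (G1). They therefore obey the weak law of large numbers, and $\sum_ty_t^2\to-\beta_2\int\theta^2$ in probability.

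Combining these estimates,

$$E\Big(e^{i\sum\theta_t\xi_t}\,\Big|\,X'\Big)=\exp\Big(i\sum_t\theta_t(P\eta-E\eta)'_t+\int_0^1\Psi_0(\theta(u))\,du\Big)+o_P(1),\tag{3.13}$$

where

$$\Psi_0(\theta)=i\theta c_0+\int\Big(\phi_\theta+\frac{\theta^2T^2}2\Big)d\nu-\frac{\theta^2(\beta_1-\beta_2)}2.$$

The error term in (3.13) is bounded, so it also tends to zero in $L^1$.

*Step 3: the smoothed remainder.* We claim that $W_N=\sum_t\theta_t(P\eta^\circ)'_t$ converges to $N(0,v_1\int\theta^2)$, and is asymptotically independent of $Z_{N,1}$.

Write the kernel of the $q$th chaos of $P\eta^\circ$ as $B_qe^{\otimes q}+f_q$, with $f_q\perp e^{\otimes q}$. Then $\|f_q\|^2\le C/M$, and $B_q=0$ for $q\in\mathcal J$. For the other values of $q$,

$$B_q^2MV_q\le C.\tag{3.14}$$

If $q\alpha>1$, this holds because $V_q$ is bounded. If $q\alpha=1$, then (D3) bounds the variance of the $q$th chaos of $\sum_t\eta_t$. By Lemma 1(i) that variance is at least $c\,a_q^2MV_q-C$, which again gives (3.14).

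Let $\rho_N(t)$ be the covariance function of $(P\eta^\circ)'_t$. Lemma 1, (3.8) and (3.14) give

$$M\sum_{|t|\le M}|\rho_N(t)|\le C,\qquad M\sum_{\varepsilon M<|t|\le M}|\rho_N(t)|\to0\quad\text{for each }\varepsilon>0.$$

Together with (3.11), these show that $\operatorname{Var}W_N\to v_1\int\theta^2$.

For $Q\ge m$, the chaoses above $Q$ contribute at most $C\tau^{2Q}$ to this variance, by Lemma 1(ii). So it is enough to treat finitely many chaoses. We apply (G3), taking the sums generated by $f_q$ and by $B_qe^{\otimes q}$ as separate components. We pass to a subsequence along which all covariances converge.

For either component and $1\le i<q$, the squared norm of the $i$th contraction is a sum over four block indices $t_1,\dots,t_4$. Arrange these on a cycle whose edges carry alternately $i$ and $q-i$ tensor factors. Each term is the trace of a product of four kernels, viewed as Hilbert–Schmidt operators, separated by tensor powers of the projections between blocks. It is bounded by the product of the four kernel norms and the four operator norms on the edges. Each edge has norm at most $C\kappa$.

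Consider $f_q$ first. Telescoping $I-\Pi^{\otimes q}$ writes it as a sum of $q$ tensors, each having one factor in $e^\perp$. By Proposition 1(B), an edge that carries such a factor has norm at most $C\gamma$. Every vertex of the cycle meets such an edge, so two opposite edges are of this kind. The squared norm of the contraction is therefore at most

$$CM^{-2}\sum_{t_1,\dots,t_4}\gamma(t_1-t_2)\gamma(t_3-t_4)\kappa(t_1-t_3)\le CV_1/M\to0.$$

For $B_qe^{\otimes q}$, apply $x^iy^{q-i}\le x^q+y^q$ to two adjacent edges. By (3.14), the squared norm is at most

$$CB_q^4MV_qV_iV_{q-i}\le\frac{CV_iV_{q-i}}{MV_q}.$$

If $q\alpha>1$, then $V_iV_{q-i}=o(M)$. If $q\alpha=1$, then $V_iV_{q-i}\le CM^2\kappa(M)^q=o(MV_q)$ by (3.8). In both cases the bound tends to zero.

By (G3), the components and any finitely many values of $Z_{N,1}$ are jointly asymptotically Gaussian. Components of order $q\ge2$ are uncorrelated with $Z_{N,1}$. For $q=1$ we have $f_1\perp e$, so Proposition 1(B) bounds the covariance with $Z_{N,1}(u)$ by

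$$\frac{CM\|f_1\|\,s}{MR(N)^{1/2}}+o(1)=O\big((M\kappa(M))^{-1/2}\big)+o(1)=o(1).$$

This proves the claim.

*Step 4: conclusion.* Put $\Lambda_N=\tilde S_N-\sum_{j\in\mathcal J}c_jZ_{N,j}$. Let $U_N$ be a fixed linear combination of finitely many values of $Z_{N,1}$, with limit $U$. Condition on $X'$. By (3.12), the subtracted terms cancel the Hermite terms in (3.13), leaving $W_N$. Step 3 then gives

$$E\exp\Big(i\int\theta\,d\Lambda_N+iU_N\Big)\to\exp\Big(\int_0^1\big\{\Psi_0(\theta(u))-\tfrac12v_1\theta(u)^2\big\}du\Big)Ee^{iU}.$$

By (3.11), $\Psi_0(\theta)-v_1\theta^2/2=\Psi(\theta)$, which does not depend on the subsequence.

Necessarily $\operatorname{Re}\Psi\le0$. Since $\operatorname{Re}\Psi(\theta)/\theta^2\to-v_0/2$ as $\theta\to\infty$, we get $v_0\ge0$. Thus $(\Lambda_N,Z_{N,1})$ converges to $(\Lambda,Z_1)$, with independent coordinates. The second assertion of Lemma 2 extends this to joint convergence with all the $Z_{N,j}$. It also shows that each $Z_j$ is a function of $Z_1$. Sufficiency follows.

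*Part (A), necessity.* Suppose that the pair converges. By (B) and sufficiency, every subsequence has a further subsequence with a limit of the stated form. For such a limit $Z$,

$$E\big(e^{i\theta Z(1)}\mid Z_1\big)=\exp\Big(\Psi(\theta)+i\theta\sum_{j\in\mathcal J}c_jZ_j(1)\Big).$$

So the joint law of $(Z,Z_1)$ determines $\sum_jc_jZ_j(1)$ up to an additive constant. The $Z_j(1)$ are centered, nonzero and orthogonal, so this law determines the $c_j$, $j\in\mathcal J$, and then $\Psi$. By uniqueness of the Lévy–Khintchine representation it also determines $c_0$, $\nu$ and $v$. Hence (D1)–(D3) hold along the whole sequence. □

**Proof of Theorem 1.** Let $\varrho_N(n)=E\min(1,|\Sigma|)$, where $\Sigma$ is the sum of $n$ consecutive terms of (1.3). By stationarity, $\varrho_N(n)\le\varrho_N(n+i)+\varrho_N(i)$. Averaging this over $i=[Nu]$, $0\le u\le\delta$, gives

$$\max_{n\le\delta N}\varrho_N(n)\le\frac2\delta\int_0^{2\delta}\varrho_N([Nu])\,du\to\frac2\delta\int_0^{2\delta}E\min(1,|Z(u)|)\,du.$$

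The right side tends to zero with $\delta$. Hence

$$\max_{n\le n_N}\varrho_N(n)\to0\qquad\text{whenever }n_N=o(N).\tag{3.15}$$

Choose $b\ge\ell_N$ so that $M=[N/b]$ tends to infinity slowly enough that $M\varrho_N(\ell_N-1)\to0$. Let $\xi_t$ be the sum of those terms of (1.3) whose windows lie inside $I_t$. It is a function of that block, and it tends to zero in probability by (3.15).

The difference $S_N(u)-\tilde S_N(u)$ consists of at most $M$ runs of $\ell_N-1$ terms and one run of $o(N)$ terms. So it tends to zero in probability. In particular $\tilde S_N(1)$ is tight. By Theorem 2(B) and (A), a subsequence of $\tilde S_N$ converges to a process (1.4), and this process has the law of $Z$.

For the converse, let $Q_N$ be the quantile function of $\Lambda(1/N)$, and let $\{x\}$ denote the fractional part of $x$. Put

$$\psi_N(x)=Q_N(\{kx\})+\sum_{j\in\mathcal J}\frac{c_jH_j(x)}{NR(N)^{j/2}}.$$

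Fix $N$ and let $k\to\infty$. The vector $(X_1,\dots,X_N)$ has a density. By the Riemann–Lebesgue lemma, the variables $\{kX_n\}$, $n\le N$, converge jointly with this vector to independent uniform variables that are independent of it. The function $Q_N$ is continuous almost everywhere.

The partial-sum path therefore converges in law, in the uniform norm, to $\Lambda([Nu]/N)+\sum_jc_jZ_{N,j}(u)$, with $\Lambda$ independent of $X$. Choose $k=k_N$ so that the Prokhorov distance between the two laws is below $1/N$. Then $S_N$ converges to (1.4). □

**Proof of Corollary 1.** By Theorem 1 the limit $Z$ has the form (1.4). As it is not deterministic, $Z(u)$ is non-degenerate for every $u>0$. Apply convergence of types at the sample sizes $N$ and $[\lambda N]$, as in Lamperti (1962); rounding is harmless by (3.15). This gives an $H$ such that, for each $\lambda\in(0,1]$, the process $Z(\lambda\,\cdot)$ has the law of $\lambda^HZ$ plus a linear drift.

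The jumps of $Z$ are those of $\Lambda$. So $\nu$ is either zero or a stable Lévy measure of index $1/H\in(0,2)$. Removing the compensated jumps leaves a continuous process whose variance at time $u$ is

$$v_0u+\sum_{j\in\mathcal J}\omega_jc_j^2u^{2-j\alpha}.$$

This must be proportional to $u^{2H}$. Hence at most one of its terms is nonzero, and the exponent of that term is $2H$. These facts give the stated list. □

**Proof of Theorem 3.** Put $p_N=P(k_1\ne0)$. Then $(Ek_1)^2\le p_Nq_N=o(q_N)$. For fixed $n\ge\ell$, the windows of $k_1$ and $k_{1+n}$ are disjoint and have a nonsingular joint covariance matrix. So (G1) applies with some $\rho<1$, and Hölder's inequality gives

$$E|k_1k_{1+n}|\le q_N\,p_N^{(1-\rho)/(1+\rho)}.$$

With the hypothesis for $0<n<\ell$, we obtain

$$\operatorname{Var}k_1\sim q_N,\qquad\operatorname{Cov}(k_1,k_{1+n})=o(q_N)\quad\text{for each }n\ge1.\tag{3.16}$$

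Fix $b\ge\ell$ and $1\le a\le b-\ell+1$, and put

$$\xi_t=A_N^{-1}\sum_{i=1}^a\big(k_{(t-1)b+i}-Ek_1\big).$$

Since $A_N\to\infty$, these variables tend to zero uniformly. Thus $\eta_t=\xi_t$ for large $N$, condition (D1) holds with $\nu=0$, and the drift is zero. For $j\in\mathcal J$, the limits in (D2) are $(a/b)c_j$.

We also have $\|\eta\|_2^2\le C/M$. This bound and (D2) are all that was used to obtain (3.10) and $M\|\eta-\eta^\circ\|_2^2\to0$. As $1/\alpha$ is not an integer, $\eta^\circ=\eta^\flat$. By (3.16), $M\operatorname{Cov}(\eta^\circ_1,\eta^\circ_{1+t})$ tends to $(a/b)c_*^2$ for $t=0$, and to zero for each other $t$. Lemma 1(ii) supplies a summable bound. Hence (D3) holds, with $v_0=(a/b)c_*^2$, and Theorem 2 gives

$$\sum_{t\le M}\xi_t\xrightarrow{d}\sqrt{a/b}\;c_*\mathcal N+(a/b)\sum_{j\in\mathcal J}c_jZ_j(1).$$

Take $a=b-\ell+1$. Apart from a bounded number of terms, the omitted indices form $\ell-1$ residue classes modulo $b$. After a time shift, each class is an instance of the case $a=1$, whose limit tends to zero in probability as $b\to\infty$. Letting first $N$ and then $b$ tend to infinity completes the proof. □

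## References

M.A. Arcones, Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors, Ann. Probab. 22 (1994) 2242–2274.

S. Bai and M.S. Taqqu, Multivariate limit theorems in the context of long-range dependence, J. Time Ser. Anal. 34 (2013) 717–743.

S. Bai and M.S. Taqqu, On the validity of resampling methods under long memory, Ann. Statist. 45 (2017) 2365–2399.

S. Bai and M.S. Taqqu, Sensitivity of the Hermite rank, Stochastic Processes Appl. 129 (2019) 822–840.

J.-M. Bardet and D. Surgailis, Moment bounds and central limit theorems for Gaussian subordinated arrays, J. Multivariate Anal. 114 (2013) 457–473.

A. Betken and M. Wendler, Subsampling for general statistics under long range dependence with application to change point analysis, Statist. Sinica 28 (2018) 1199–1224.

N.H. Bingham, C.M. Goldie and J.L. Teugels, Regular Variation (Cambridge Univ. Press, Cambridge, 1987).

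P. Breuer and P. Major, Central limit theorems for non-linear functionals of Gaussian fields, J. Multivariate Anal. 13 (1983) 425–441.

B. Cheng and P.M. Robinson, Density estimation in strongly dependent non-linear time series, Statist. Sinica 1 (1991) 335–359.

S. Csörgő and J. Mielniczuk, Density estimation under long-range dependence, Ann. Statist. 23 (1995) 990–999.

R.L. Dobrushin and M.Ya. Kel'bert, Stationary local additive functionals of Gaussian random fields, Teor. Veroyatnost. i Primenen. 28 (1983).

R.L. Dobrushin and P. Major, Non-central limit theorems for non-linear functionals of Gaussian fields, Z. Wahrsch. Verw. Gebiete 50 (1979) 27–52.

B.V. Gnedenko and A.N. Kolmogorov, Limit Distributions for Sums of Independent Random Variables (Addison-Wesley, Cambridge, MA, 1954).

H.-C. Ho, On central and non-central limit theorems in density estimation for sequences of long-range dependence, Stochastic Processes Appl. 63 (1996) 153–174.

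H.-C. Ho and T. Hsing, Limit theorems for functionals of moving averages, Ann. Probab. 25 (1997) 1636–1669.

S. Janson, Gaussian Hilbert Spaces (Cambridge Univ. Press, Cambridge, 1997).

J. Lamperti, Semi-stable stochastic processes, Trans. Amer. Math. Soc. 104 (1962) 62–78.

M.R. Leadbetter, G. Lindgren and H. Rootzén, Extremes and Related Properties of Random Sequences and Processes (Springer, New York, 1983).

P. Major, Limit theorems for non-linear functionals of Gaussian sequences, Z. Wahrsch. Verw. Gebiete 57 (1981) 129–158.

I. Nourdin and G. Peccati, Normal Approximations with Malliavin Calculus (Cambridge Univ. Press, Cambridge, 2012).

I. Nourdin and J. Rosiński, Asymptotic independence of multiple Wiener–Itô integrals and the resulting limit laws, Ann. Probab. 42 (2014) 497–526.

M. Rosenblatt, Independence and dependence, Proc. 4th Berkeley Symp. Math. Statist. Probab., Vol. 2 (Univ. California Press, Berkeley, 1961) pp. 431–443.

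A. Sly and C. Heyde, Nonstandard limit theorem for infinite variance functionals, Ann. Probab. 36 (2008) 796–805.

R.S. Strichartz, Multipliers on fractional Sobolev spaces, J. Math. Mech. 16 (1967) 1031–1060.

M.S. Taqqu, Convergence of integrated processes of arbitrary Hermite rank, Z. Wahrsch. Verw. Gebiete 50 (1979) 53–83.

W.B. Wu and J. Mielniczuk, Kernel density estimation for linear processes, Ann. Statist. 30 (2002) 1441–1459.
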